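# Vacillatory learning and the number of computable numberings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computably enumerable sets; Computable numberings; Rogers semilattices; Inductive inference

**Abstract.** By theorems of Khutoretskii and Selivanov, the Rogers semilattice of a computable family of computably enumerable (c.e.) sets is either trivial, or infinite and not a lattice. Inductive inference leads to a coarser comparison of numberings, in which the reductions are computable in the halting problem. We show that both theorems fail for this $\mathbf 0'$-reducibility, and we determine the possible numbers of $\mathbf 0'$-equivalence classes of computable numberings at every level of Case's hierarchy of vacillatory learning. If the learner may vacillate between a bounded number of correct hypotheses, there is one class or there are infinitely many. If it may vacillate between any finite number of them, the finite values which occur are exactly the powers of two, and the finite semilattices which occur are exactly the Boolean algebras.

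## 1. Introduction

The computable numberings of a family of c.e. sets, ordered by computable reducibility, form the Rogers semilattice of the family. Ershov asked whether such a semilattice, if it has more than one element, can be finite, and whether it can be a lattice. Khutoretskii [12] and Selivanov [15] answered the two questions negatively. The answers remain negative for arithmetical numberings [10] and for $\kappa$-computable numberings [5]. A strong form of Khutoretskii's theorem is known to fail for families of d.c.e. sets [4].

In inductive inference it is natural to keep the numberings computable but to let the reductions be computed in the limit. Ambos-Spies, Badaev and Goncharov [1] studied this $\mathbf 0'$-reducibility in response to a conjecture of Stephan. They gave a direct proof of the fact, known to Stephan, that all computable numberings of a TxtEx-learnable family are $\mathbf 0'$-equivalent. They refuted the converse and showed that this property is independent of TxtBC-learnability.

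Their results distinguish one $\mathbf 0'$-equivalence class from more than one. Here we ask how many classes there can be, and how the answer depends on learnability. Let $\mathcal R'(\mathcal A)$ be the semilattice of the computable numberings of $\mathcal A$ under $\mathbf 0'$-reducibility. Relativizing Khutoretskii's theorem does not determine its size, since the numberings obtained in that way need not be computable. To our knowledge, no family with $1<|\mathcal R'(\mathcal A)|<\aleph_0$ was known.

Between TxtEx and TxtBC lies the hierarchy of vacillatory learning of Case [7]. A $\mathrm{TxtFex}_b$-learner may alternate in the limit between $b$ correct hypotheses, and a $\mathrm{TxtFex}_*$-learner between finitely many. We answer the question for this whole hierarchy.

| Learning criterion | Possible cardinalities of $\mathcal R'(\mathcal A)$ |
|---|---|
| $\mathrm{TxtEx}=\mathrm{TxtFex}_1$ | $1$ (see [1]) |
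| $\mathrm{TxtFex}_b$, $b=2,3,\dots$ | $1$ and $\aleph_0$ |
| $\mathrm{TxtFex}_*$ | $1,2,4,8,\dots$ and $\aleph_0$ |

Thus a vacillatorily learnable family can have exactly two or exactly four computable numberings up to $\mathbf 0'$-equivalence, but never exactly three.

Two theorems account for the last row. First, if $\mathcal A$ is $\mathrm{TxtFex}_*$-learnable and $\mathcal R'(\mathcal A)$ is finite, then $\mathcal R'(\mathcal A)$ is a Boolean algebra (Theorem 3.1 below). This also holds for all discrete families. Second, for every $\Sigma^0_2$ set $H$, the lattice of the $\Sigma^0_2$ supersets of $H$ modulo finite sets is isomorphic to $\mathcal R'(\mathcal A)$ for some $\mathrm{TxtFex}_*$-learnable family (Theorem 5.1 below). In particular, both of Ershov's questions have positive answers for $\mathbf 0'$-reducibility. We do not decide whether other finite cardinalities occur for arbitrary families.

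Section 2 provides the basic notions. Section 3 proves Theorem 3.1, Section 4 treats bounded vacillation, and Section 5 proves Theorem 5.1. Section 6 states some open problems.

## 2. Preliminaries

Our notation follows [1,16]. The halting problem is $K$, and $\psi_0,\psi_1,\dots$ is a standard enumeration of the partial $K$-computable functions. Recall that the $\Sigma^0_2$ sets are the sets c.e. in $K$. Finite sets are given by canonical indices. We write $x\sim y$ if $W_x=W_y$, and note that the relation $x\not\sim y$ is $\Sigma^0_2$. When we take an index $w$ of a set which we enumerate in stages, we may assume that $W_{w,s}$ contains only numbers enumerated before stage $s$ (the Slowdown Lemma, see [16]).

A *computable numbering* of a family $\mathcal A$ is a map $\alpha$ from $\mathbb N$ onto $\mathcal A$ such that the sets $\alpha(n)$ are uniformly c.e. The family is *computable* if it has such a numbering. We say that $\alpha$ is *$\mathbf 0'$-reducible* to $\beta$ if $\alpha=\beta\circ f$ for some $f\le_T K$; for reducibility relative to an oracle see [3]. The equivalence classes form the upper semilattice $\mathcal R'(\mathcal A)$.

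We use Lachlan's description of numberings by sets of indices (see [1,2]), and extend it to $\Sigma^0_2$ sets. Fix a computable family $\mathcal A$ and let $I(\mathcal A)=\{x:W_x\in\mathcal A\}$. A *list* is a $\Sigma^0_2$ subset of $I(\mathcal A)$. For lists $X,Y$ we write $X\le Y$ if some partial $K$-computable function $f$ satisfies $f(x)\in Y$ and $f(x)\sim x$ for all $x\in X$. The union of two lists is their least upper bound. A list $X$ is

- *full* if it contains an index of every member of $\mathcal A$;
- *dense* if every finite subset of a member of $\mathcal A$ is contained in some $W_x$ with $x\in X$;
- a *representation* if it is full and c.e.;
- *admissible* if it is equivalent to a representation.

Every finite list is below every full list. A computable numbering has the form $n\mapsto W_{f(n)}$ with $f$ computable, and the range of $f$ is a representation. This identifies $\mathcal R'(\mathcal A)$ with the admissible lists modulo equivalence.

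**Lemma 2.1.** *A list $X$ is admissible if and only if it is full and $Y\le X$ for some dense c.e. list $Y$. In particular, every list above an admissible list is admissible.*

**Proof.** Necessity is clear. For sufficiency, write $x\in X\Leftrightarrow\exists u\,\forall t\,R(x,u,t)$ with $R$ computable. For each pair $(x,u)$ enumerate a set as follows. As long as no failure of $R(x,u,\cdot)$ has been seen, enumerate each $W_{x,s}$ which has been found to be contained in some $W_y$, $y\in Y$. If a failure is seen, find $y\in Y$ such that $W_y$ contains the numbers enumerated so far, and copy $W_y$ from then on.

If there is no failure, the result is $W_x$, because $Y$ is dense. The indices of these sets form a c.e. list $Z$. Since $K$ decides whether there is a failure, $X\le Z\le X\cup Y\le X$. □

A *text* for $L$ is an infinite sequence of numbers and pause symbols in which exactly the elements of $L$ occur. As usual, learners may be taken to be total computable functions [11]. For $b\ge1$, a learner $M$ *$\mathrm{TxtFex}_b$-learns* $\mathcal A$ if, for every text $t$ for a set $L\in\mathcal A$, there is a set $D$ of at most $b$ indices of $L$ such that $M(t\restriction n)\in D$ for almost all $n$. For $b=*$, "at most $b$" means "finitely many".

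The following lemma is the locking sequence argument of [6,7].

**Lemma 2.2.** *If $\mathcal A$ is $\mathrm{TxtFex}_b$-learnable, there is a partial $K$-computable function $c$, defined on $I(\mathcal A)$, such that $c(x)$ depends only on $W_x$ and each value is taken by at most $b$ members of $\mathcal A$.*

**Proof.** Let $M$ be the learner. Let $c(x)$ be the least pair $(\sigma,D)$ such that $\sigma$ is a finite sequence over $W_x$, $D$ has at most $b$ elements, and $M(\sigma\tau)\in D$ for all finite sequences $\tau$ over $W_x$. These conditions are decidable in $K$.

Such a pair exists for $x\in I(\mathcal A)$. Otherwise any sequence over $W_x$ could be extended so as to make $M$ leave any given set of at most $b$ hypotheses, and we could build a text for $W_x$ on which $M$ fails. Finally, $D$ contains an index of $W_x$, since $\sigma$ extends to a text for $W_x$. So at most $|D|$ members have the value $(\sigma,D)$. □

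Call $\mathcal A$ *limit discrete* if, for each $L\in\mathcal A$, some $\Sigma^0_2$ set meets $I(\mathcal A)$ exactly in the indices of $L$. No uniformity in $L$ is required. Recall that $\mathcal A$ is *discrete* if each member has a finite subset contained in no other member.

**Corollary 2.1.** *Discrete families and $\mathrm{TxtFex}_*$-learnable families are limit discrete.*

**Proof.** The first assertion is clear. For the second, $x\in I(\mathcal A)$ is an index of $L$ if and only if $c(x)$ is the value belonging to $L$ and $W_x$ differs from the finitely many other members with this value. □

Finally, we need to measure how quickly two enumerations of a set catch up with each other. Given a partial computable function $r$, call $s$ an *$r$-round* for $x,y$ if $r(s)$ is defined and

$$W_{x,s}\subseteq W_{y,r(s)}\quad\&\quad W_{y,s}\subseteq W_{x,r(s)}.$$

Write $x\approx_r y$ if there are infinitely many $r$-rounds for $x,y$. This implies $x\sim y$, and it is preserved when $r$ is increased.

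Let $r_k(s)$ be the least $t$ such that $\varphi_k(0),\dots,\varphi_k(s)$ converge within $t$ steps to values $\le t$. If $\varphi_k$ is total, then $r_k$ is total and $r_k\ge\varphi_k$. Otherwise $r_k$ has finite domain and $\approx_{r_k}$ is empty. The relation "$r_k(s)$ is defined and less than $u$" is decidable, and $x\approx_{r_k}y$ is a $\Pi^0_2$ relation of $k,x,y$.

**Lemma 2.3.** *Let $F$ be a $\Sigma^0_2$ set of pairs $(x,y)$ with $x\sim y$. There is a total computable $r$ with $r(s)\ge s$ such that, for each $(x,y)\in F$, almost all $s$ are $r$-rounds for $x,y$.*

**Proof.** Write $(x,y)\in F\Leftrightarrow\exists u\,\forall t\,R(x,y,u,t)$. Let $r(s)$ be the least $t\ge s$ such that, for all $x,y,u\le s$, either $R(x,y,u,t')$ fails for some $t'\le t$, or $W_{x,s}\subseteq W_{y,t}$ and $W_{y,s}\subseteq W_{x,t}$. □

## 3. Computable numberings of computable TxtFex-learnable families

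**Theorem 3.1.** *Let $\mathcal A$ be a computable family which is limit discrete, for instance a $\mathrm{TxtFex}_*$-learnable or a discrete one. If $\mathcal R'(\mathcal A)$ is finite, then it is a Boolean algebra.*

We first show that every principal filter of $\mathcal R'(\mathcal A)$ is a Boolean algebra. Then we show that there is a least element.

Throughout this section $\mathcal A$ is limit discrete and $\mathcal R'(\mathcal A)$ is finite. Let $U$ be a representation of its greatest element. By Lemma 2.1, $X\cup U$ is admissible for every list $X$. Hence every list is below $U$.

The first lemma uses finiteness to impose infinitely many restrictions on a list at once. Its requirements are met by a coding strategy of the kind used in [12].

**Lemma 3.1.** *Let $B$ be admissible, let $X$ be a list, and let $C_0,C_1,\dots$ be uniformly $\Sigma^0_2$ subsets of $X$ such that*

$$X\le B\cup(C_0\cap\dots\cap C_n)\quad\text{for every }n. \tag{1}$$

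*Then there are a list $Y\subseteq X$ and a $K$-computable sequence of finite sets $D_0\subseteq D_1\subseteq\cdots$ with union $Y$ such that $X\le B\cup Y$ and $Y\subseteq D_n\cup C_n$ for all $n$.*

**Proof.** If $X\le B$, take $Y=\emptyset$. Otherwise we may assume that $C_0\supseteq C_1\supseteq\cdots$, and by (1) all these sets are infinite. Let $B_1,\dots,B_m$ represent the elements of $\mathcal R'(\mathcal A)$ which are above $B$ but not above $X$. We enumerate $Y$ with oracle $K$, using the requirements

$$\mathcal P_q:\quad \psi_e\text{ does not reduce }Y\text{ to }B_i,$$

where $q$ codes the pair $(e,i)$. Let $Y_s$ be the part of $Y$ enumerated before stage $s$, and fix $K$-enumerations of the other lists.

Say that $\psi_e$ is *$n$-correct on $F$ into $Z$* at stage $s$ if, for each $x\in F$, $\psi_e(x)$ converges within $s$ steps to an element of $Z_s$, and $W_x$ and $W_{\psi_e(x)}$ agree below $n$. For finite $F$ this is decidable in $K$. Let $\ell(e,s)$ be the greatest $n\le s$ such that, at stage $s$, $\psi_e$ is $n$-correct on the first $n$ elements of $X$ into $B\cup Y$. Then $\ell(e,\cdot)$ is nondecreasing, and it is unbounded if and only if $\psi_e$ reduces $X$ to $B\cup Y$.

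At stage $s$ each $\mathcal P_q$ with $q\le s$ proceeds as follows. Let $F$ be the set of numbers it has picked so far, and let $n=\max_{e'\le q}\ell(e',s)$. If $\psi_e$ is $|F|$-correct on $F$ into $B_i$, then $\mathcal P_q$ picks the first element in the enumeration of $C_n$ which is not in $F$, and puts it into $Y$.

Suppose that $\ell(e',\cdot)$ is bounded for all $e'\le q$, so that $n$ reaches a limit. If $\mathcal P_q$ acted infinitely often, then $\psi_e$ would reduce $C_n$ to $B_i$, and (1) would give $X\le B_i$. So $\mathcal P_q$ acts finitely often. It is met, since otherwise it would act again.

If all functions $\ell(e,\cdot)$ were bounded, all requirements would therefore be met. The admissible list $B\cup Y$ would then be above $X$, so some $\ell(e,\cdot)$ would be unbounded after all. Hence there is a least $e$ such that $\ell(e,\cdot)$ is unbounded, and $X\le B\cup Y$.

The requirements $\mathcal P_q$ with $q<e$ act only before some stage $s_0$. Let $s(n)$ be the least $s\ge s_0$ with $\ell(e,s)\ge n$. From stage $s(n)$ on, only elements of $C_n$ are picked. So the sets $D_n=Y_{s(n)}$ are as required. □

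Call a list $Y$ *bounded* if there is a $K$-computable function which assigns to each $n$ a finite set $D(n)\subseteq Y$ containing all $y\in Y$ with $y\sim n$. We call $D$ a *bound* for $Y$. Limit discreteness is used only through the next lemma.

**Lemma 3.2.** *For every admissible $B$ and every list $X$ there is a bounded list $Y\subseteq X$ with $X\le B\cup Y$.*

**Proof.** Let $C_n=\{x\in X:x\not\sim n\}$. To verify (1), fix $n$. Given $x\in X$, wait until $x$ appears in $C_0\cap\dots\cap C_n$ or is recognized, by limit discreteness, as an index of one of the members of $\mathcal A$ among $W_0,\dots,W_n$. In the first case output $x$, and in the second a fixed index of that member in $B$. Now apply Lemma 3.1 and let $D(n)=D_n$. □

The next lemma exploits the fact that, at a round, an enumeration can switch from copying one set to copying the other.

**Lemma 3.3.** *Let $B$ be admissible, let $X$ be a list, and let $r$ be total computable. There is a list $Z\le B$ which contains every $x\in X$ such that $x\approx_r y$ for some $y\in B$.*

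**Proof.** By Lemma 3.2 fix a list $Y$ with bound $D$ such that $U\le B\cup Y$. Fix a computable $\{0,1\}$-valued function $p$ such that $\lim_s p(e,i,s)=\psi_e(i)$ whenever $\psi_e(i)$ converges to $0$ or $1$.

Given $x,y,e,i$, enumerate a set with index $h(x,y,e,i)$ as follows. The enumeration has a current *side* $z\in\{x,y\}$, initially $x$. If $s$ is an $r$-round for $x,y$, the side becomes $x$ if $p(e,i,s)=0$ and $y$ otherwise. At every stage $s$ we then enumerate $W_{z,s}$.

At a round, everything enumerated so far lies in $W_x\cap W_y$. So if the side settles on $z$, the resulting set is $W_z$. If the side does not settle, then $W_x=W_y$ and the result is this set. Hence the indices $h(x,y,e,i)$ with $x\in X$, $y\in B$ form a list. Let $g$ reduce it to $B\cup Y$.

Given $x\in X$ and $y\in B$, the recursion theorem uniformly provides an index $e$ such that $\psi_e$ behaves as follows. It computes $m=|D(x)|$ and the numbers

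$$z_i=g(h(x,y,e,i)),\qquad i\le m.$$

If two of them coincide, it takes the first pair $i<j$ with $z_i=z_j$, and has value $1$ at $j$ and $0$ elsewhere. Otherwise it is constantly $0$. Since $g$ is defined on the whole list, $\psi_e$ is total.

Using $K$, find a stage after which $p(e,i,\cdot)$ is constant for all $i\le m$, and ask whether there is a later $r$-round for $x,y$. If so, call $(x,y)$ *good*. Every pair with $x\approx_r y$ is good.

For a good pair, $z_i\sim x$ if $\psi_e(i)=0$, and $z_i\sim y$ if $\psi_e(i)=1$. So if two of the $z_i$ coincide, then $x\sim y$. Otherwise $z_0,\dots,z_m$ are $m+1$ different indices of $W_x$. At most $m$ of them lie in $Y$, so one lies in $B$. In both cases $K$ finds an index of $W_x$ in $B$. Let $Z$ be the set of all $x\in X$ such that $(x,y)$ is good for some $y\in B$. □

**Lemma 3.4.** *Every principal filter of $\mathcal R'(\mathcal A)$ is a Boolean algebra.*

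**Proof.** The filter above an admissible list $B$ is a finite lattice. If $f$ reduces $X$ to $X_0\cup X_1$, then $X$ is the union of the lists $X\cap f^{-1}(X_i)\le X_i$. Joining these lists with $B$, we see that the lattice is distributive.

Given a list $B'\ge B$, we find a complement. Take $Y'\subseteq B'$ with bound $D$ such that $B'\le B\cup Y'$, and let

$$C_k=\{x\in U: x\not\approx_{r_k}y\text{ for all }y\in Y'\}.$$

Only the numbers $y\in D(x)$ matter, so these sets are uniformly $\Sigma^0_2$. Given $n$, let $r$ be a total computable function majorizing the total ones among $r_0,\dots,r_n$. By Lemma 3.3 there is a list $Z\le B'$ with $U\subseteq Z\cup(C_0\cap\dots\cap C_n)$. So Lemma 3.1 gives a list $Y$ and finite sets $D_k\subseteq Y$ with $U\le B'\cup Y$ and $Y\subseteq D_k\cup C_k$.

It remains to show that a list $X$ below both $B\cup Y$ and $B\cup Y'$ is below $B$. Let $f$ and $f'$ be the two reductions. By Lemma 2.3 there is $k$ such that $f(x)\approx_{r_k}f'(x)$ for all $x\in X$. If $f(x)\in Y$ and $f'(x)\in Y'$, then $f(x)\notin C_k$, whence $f(x)\in D_k$. So one of $f(x),f'(x)$ always lies in $B\cup D_k$, and $X\le B\cup D_k\le B$. □

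We turn to the least element. The next lemma says that, when we guess indices in $B$, all of the difficulty lies with the inputs on which the guess is wrong.

**Lemma 3.5.** *Let $B$ be admissible, let $X$ be a list, and let $q$ be a partial $K$-computable function mapping $X$ into $B$. Then $X\le B\cup N$, where $N=\{x\in X:x\not\sim q(x)\}$.*

**Proof.** Let $C_k$ be the set of all $x\in X$ such that, for almost all $s$,

$$\forall u\,\big[\,W_{x,s}\subseteq W_{q(x),u}\ \&\ W_{q(x),s}\subseteq W_{x,u}\ \Rightarrow\ r_k(s)\!\downarrow\,<u\,\big].$$

These sets are uniformly $\Sigma^0_2$. If $\varphi_k$ is total, then $C_k=\{x\in X:x\not\approx_{r_k}q(x)\}$. If $\varphi_k$ is not total, then $C_k\subseteq N$.

Let $C_k'=C_k$ if $\varphi_k$ is total, and $C'_k=X$ otherwise. These sets are uniformly $\Sigma^0_2$ too, and they satisfy (1) by Lemma 3.3. Lemma 3.1 gives $Y$ and $D_k$ with $X\le B\cup Y$ and $Y\subseteq D_k\cup C'_k$.

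There is a computable sequence $k_0<k_1<\cdots$ such that

$$\varphi_{k_i}\text{ is not total}\iff D_{k_{i+1}}\setminus D_{k_i}\subseteq C_{k_i}. \tag{2}$$

Indeed, consider the statement that $\varphi_e(i)$ and $\varphi_e(i+1)$ converge and $D_{\varphi_e(i+1)}\setminus D_{\varphi_e(i)}\subseteq C_{\varphi_e(i)}$. It is $\Sigma^0_2$. Hence it is equivalent to the nontotality of $\varphi_{f(e,i)}$ for a total computable $f$, which by padding we may take to be strictly increasing in $i$. Choose $e$ with $\varphi_e=f(e,\cdot)$ and let $k_i=f(e,i)$.

If $\varphi_{k_i}$ were total, then $Y\setminus D_{k_i}\subseteq C_{k_i}$, contrary to (2). So both sides of (2) hold for all $i$, and $D_{k_{i+1}}\setminus D_{k_i}\subseteq N$. Thus $Y\subseteq D_{k_0}\cup N$, and $X\le B\cup N$. □

By Lemma 2.1, a common lower bound in $\mathcal R'(\mathcal A)$ can be assembled from a full list and a dense c.e. list. We obtain these separately.

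**Lemma 3.6.** *For any admissible $B_0,B_1$ there is a full list below both.*

**Proof.** We may assume that $\mathcal A$ is infinite. In a $K$-enumeration of $B_i$, keep the indices which are not $\sim$-equivalent to any earlier one. This is a $\Sigma^0_2$ condition. So there is a $K$-computable sequence $u_i(0),u_i(1),\dots$ in $B_i$ which names each member of $\mathcal A$ exactly once. Define the permutation $\pi$ by $u_0(a)\sim u_1(\pi(a))$.

Let $X$ be the range of $u_0$. Given $a$, wait until $u_0(a)\not\sim u_1(j)$ has been verified for all $j\le a$ with at most one exception. Let $q(u_0(a))=u_1(j)$ for the remaining $j$, or for $j=0$ if none remains. If $\pi(a)\le a$, then $q(u_0(a))\sim u_0(a)$.

By Lemma 3.5 some $f$ reduces $X$ to $B_1\cup N$, where $N\subseteq\{u_0(a):\pi(a)>a\}$. If $\pi(a)\le a$, then $N$ contains no index of $W_{u_0(a)}$, so $f(u_0(a))\in B_1$. Hence $X_0=X\cap f^{-1}(B_1)$ is a list below $B_0$ and $B_1$ which contains $u_0(a)$ whenever $\pi(a)\le a$.

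By symmetry, some list $X_1$ below both contains $u_1(\pi(a))$ whenever $a\le\pi(a)$. Then $X_0\cup X_1$ is full. □

**Lemma 3.7.** *Let $B_0,B_1$ be representations of two different lower covers of an element of $\mathcal R'(\mathcal A)$. Then there is a dense c.e. list below both.*

**Proof.** The element in question is represented by $B_0\cup B_1$. We build three dense c.e. lists and show that one of them is as required.

For $i\le1$ take $Y_i\subseteq B_i$ with bound $D^i$ and a reduction $f_i$ of $B_i$ to $B_{1-i}\cup Y_i$. Let $r$ be given by Lemma 2.3 for the pairs $(x,f_i(x))$ with $i\le1$, $x\in B_i$.

Consider the triples $p=(E,F_0,F_1)$ of finite sets such that $E$ is contained in a member of $\mathcal A$ and $F_i\subseteq B_i$. They form a c.e. set. For each of them we enumerate a set $V=\bigcup_sV_s$ with index $w(p)$. Start with $V_0=E$, on side $0$, with a current index $x\in B_0$ such that $E\subseteq W_x$. At stage $s$, on side $i$ and with current index $x$, distinguish two cases.

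*Case 1: $V_s\subseteq W_{x,s}$, and $s$ is an $r$-round for $x$ and some $z\in F_i$.* Let $V_{s+1}=W_{x,r(s)}$. Change to side $1-i$, and take a new current index $x'\in B_{1-i}$ with $V_{s+1}\subseteq W_{x'}$. We say that $z$ causes a *jump*.

*Case 2: otherwise.* Let $V_{s+1}=V_s\cup W_{x,s}$.

**Claim 1.** *The set $V$ belongs to $\mathcal A$. From $p$, the oracle $K$ computes either indices of $V$ in both $B_0$ and $B_1$, or a number $i\le 1$ and an index of $V$ in $Y_i\setminus F_i$.*

**Proof.** Suppose that there are finitely many jumps, with final side $i$ and final index $x$. Then $V=W_x$, and $V_s\subseteq W_{x,s}$ for all large $s$. By the choice of $r$, $f_i(x)\notin F_i$. So $f_i(x)$ lies in $B_{1-i}$ or in $Y_i\setminus F_i$, while $x\in B_i$.

If $z$ causes a jump at stage $s$, then

$$W_{w(p),s}\subseteq V_s\subseteq W_{z,r(s)}\quad\&\quad W_{z,s}\subseteq V_{s+1}.$$

Choose a computable $r'\ge r$ such that $V_{s+1}\subseteq W_{w(p),r'(s)}$ holds for each of the first $s$ triples $p$. If there are infinitely many jumps, then for each $i\le1$ some $z\in F_i$ causes infinitely many of them, and $w(p)\approx_{r'}z$. In particular $V\in\mathcal A$.

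So the indices $w(p)$ form a list. By Lemma 3.3 there are lists $Z_0\le B_0$ and $Z_1\le B_1$ which both contain $w(p)$ whenever there are infinitely many jumps. Now use $K$ to search simultaneously for a stage after which there is no jump and for the appearance of $w(p)$ in $Z_0\cap Z_1$. Either event yields the required information. □

Fix a procedure as in Claim 1, and say that $p$ has *type $i$* if the procedure returns the second alternative with the number $i$. Note that

$$\text{if }p\text{ does not have type }i,\text{ it returns an index of }W_{w(p)}\text{ in }B_{1-i}. \tag{3}$$

Let $E_0,E_1,\dots$ be a computable sequence of the finite subsets of members of $\mathcal A$ in which each set occurs at positions of all three residues modulo $3$.

**Claim 2.** *There is a $K$-computable sequence of triples $p_n$ such that the sets $L_n=W_{w(p_n)}$ are uniformly c.e., $E_n\subseteq L_n$, and $L_m\ne L_n$ whenever $m\neq n$ and $p_m,p_n$ have the same type.*

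**Proof.** We arrange that the last two components of $p_n$ are

$$F^n_i=\bigcup_{m<n}D^i(w(p_m)),\qquad i\le1.$$

At each stage guess these sets from the current triples for $m<n$ and a computable approximation to $D^i$, keeping only numbers which have already appeared in $B_i$. Copy $W_{w(p)}$ into $L_n$, where $p$ is the current triple for $n$. Initially, and whenever the guess changes, form a new triple from the guess. Its first component consists of $E_n$ and the numbers already in $L_n$.

By induction on $n$, the triples converge to a triple $p_n$ with the desired components, and $L_n=W_{w(p_n)}$. If $p_n$ has type $i$, then $L_n$ has an index in $Y_i\setminus F_i^n$. For $m<n$, all indices of $L_m$ in $Y_i$ lie in $F^n_i$. So $L_m\ne L_n$. □

Let $v_n$ be a computable one-to-one sequence of indices of the sets $L_n$. For $j\le2$ let $X_j=\{v_n:n\equiv j\pmod 3\}$. These are dense c.e. lists below $B_0\cup B_1$.

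Fix $i\le1$, and suppose that $X_j\not\le B_{1-i}$ and $X_k\not\le B_{1-i}$ with $j\ne k$. Since $B_0\cup B_1$ covers $B_{1-i}$, some $g$ reduces $X_j$ to $B_{1-i}\cup X_k$. Let $v_n\in X_j$. If $p_n$ does not have type $i$, then (3) gives an index of $L_n$ in $B_{1-i}$. If it has type $i$, then either $g(v_n)\in B_{1-i}$, or $g(v_n)=v_m$ with $m\ne n$. In the latter case $p_m$ does not have type $i$, by Claim 2, and (3) applies to $p_m$. So $X_j\le B_{1-i}$, a contradiction.

Thus at most one of the three lists is not below $B_0$, and at most one is not below $B_1$. Some list is below both. □

**Proof of Theorem 3.1.** By Lemmas 3.6, 3.7 and 2.1, any two lower covers of an element of $\mathcal R'(\mathcal A)$ have a common lower bound in $\mathcal R'(\mathcal A)$.

As in Newman's lemma [14], it follows by induction that each element $\mathbf a$ has only one minimal element below it. Indeed, minimal elements $\mathbf m_0,\mathbf m_1<\mathbf a$ lie below lower covers $\mathbf b_0,\mathbf b_1$ of $\mathbf a$. Some minimal element $\mathbf m$ lies below both covers, and the inductive hypothesis gives $\mathbf m_0=\mathbf m=\mathbf m_1$.

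Applied to the greatest element, this shows that $\mathcal R'(\mathcal A)$ has a least element. By Lemma 3.4 it is a Boolean algebra. □

## 4. Classes learnable with bounded vacillation

A bound on the number of final hypotheses restores Khutoretskii's dichotomy.

**Theorem 4.1.** *If a computable family $\mathcal A$ is $\mathrm{TxtFex}_b$-learnable for some number $b$, then $\mathcal R'(\mathcal A)$ has one element or is infinite. Both cases occur for $b=2$.*

**Proof.** Assume that $\mathcal R'(\mathcal A)$ is finite, so that Section 3 applies. Let $B$ be admissible, let $U$ represent the greatest element, and let $c$ be as in Lemma 2.2. We define lists $U=X_0\supseteq X_1\supseteq\cdots$ and partial $K$-computable functions $q_j:X_j\to B$.

For $x\in X_j$, let $q_j(x)$ be the first $y\in B$ found such that $c(y)=c(x)$ and $y\not\sim q_i(x)$ for all $i<j$. Let

$$X_{j+1}=\{x\in X_j:x\not\sim q_j(x)\}.$$

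The search succeeds, since any index of $W_x$ in $B$ qualifies. By Lemma 3.5 and induction, $U\le B\cup X_j$ for all $j$. An element $x\in X_b$ would give $b+1$ different members of $\mathcal A$ with the value $c(x)$. So $X_b=\emptyset$ and $U\le B$. Hence $\mathcal R'(\mathcal A)$ has one element.

This case occurs for every computable TxtEx-learnable family. For the other case, let $\mathcal A$ consist of the sets

$$P_n=\{\langle n,j\rangle:j\le|W_n|\},\qquad Q_n=\{\langle n,j\rangle:j\le|W_n|+1\},$$

with computably given, pairwise different indices $x_n$ and $y_n$. Note that $P_n=Q_n$ if and only if $W_n$ is infinite. On a sequence of length $s$ containing some $\langle n,j\rangle$, conjecture $x_n$ if all such $j$ satisfy $j\le|W_{n,s}|$, and $y_n$ otherwise. This learner $\mathrm{TxtFex}_2$-learns $\mathcal A$.

By Lemma 2.1 the list $B=\{y_n:n\ge0\}\cup\{x_n:W_n\text{ finite}\}$ is admissible. A reduction $f$ of $\{x_n:n\geq0\}$ to $B$ would satisfy $f(x_n)=y_n$ exactly when $W_n$ is infinite. This is impossible for a $K$-computable $f$. So $\mathcal R'(\mathcal A)$ is nontrivial, and hence infinite. □

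## 5. TxtFex-learnable classes with finitely many numberings

For a $\Sigma^0_2$ set $H$, let $\mathcal L^*(H)$ be the lattice of the $\Sigma^0_2$ supersets of $H$ modulo finite sets.

**Theorem 5.1.** *For every $\Sigma^0_2$ set $H$ there is a computable $\mathrm{TxtFex}_*$-learnable family $\mathcal A$ with $\mathcal R'(\mathcal A)\cong\mathcal L^*(H)$.*

**Proof.** The family is divided into sections. Section $n$ consists of a main set $L_n$ and of auxiliary sets $L_\rho\supseteq L_n$. Let $\gamma_0,\gamma_1,\dots$ be a uniformly computable sequence of all computable numberings of families of c.e. sets, with finite approximations $\gamma_k^s(h)$. Fix a computable function $v(n,s)\ge1$ which is nondecreasing in $s$, and unbounded in $s$ if and only if $n\notin H$.

*Strategies.* We force every computable numbering of $\mathcal A$ to keep track of all auxiliary sets. For this purpose each auxiliary set carries a distinguishing number, which is given to other sets only after the numbering has responded to its replacement. This is the delay technique of [1, Section 4]; see also [9].

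We carry out the technique on a binary tree. For $n\notin H$ exactly one auxiliary set will equal $L_n$, but finding it will require the first $n$ bits of the true path. Consequently the only freedom left to a numbering is the set of those $n$ for which it supplies an index of $L_n$ in some other way.

*Runs and keys.* A node is a binary string. Node $\sigma$ is *left of* $\tau$ if $\xi0\sqsubseteq\sigma$ and $\xi1\sqsubseteq\tau$ for some $\xi$. A node takes *steps* $1,2,\dots$, which are grouped into *runs*. A run is named $\rho=(\sigma,j)$ after its node and its first step, and it belongs to section $|\sigma|$.

Fix an effective coding of pairwise different *base elements* $p(n)$, *markers* $a(\sigma,j)$ and *cancellation markers* $d(\rho)$. The set $L_n$ consists of $p(n)$ and the markers *released* by nodes of length $n$. For a run $\rho$ of section $n$, the set $L_\rho$ consists of $L_n$ and the numbers given to $\rho$. The number most recently given to $\rho$ is its *key*. There are two operations.

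- When $\sigma$ takes step $j$, it opens the run $(\sigma,j)$ unless it has an open run already. It gives $a(\sigma,j)$ to its open run. If $j\ge3$, it releases $a(\sigma,j-2)$.
- When an open run $\rho$ is *cancelled*, it is given $d(\rho)$ and is closed forever.

*Construction.* At stage $s$ we first define a node $\delta_s$ of length $s$, bit by bit, using the keys as they are at the beginning of the stage. Call $s$ a *$\xi$-stage* if $\xi\sqsubseteq\delta_s$. Suppose that $\xi\sqsubset\delta_s$ has been defined.

If $|\xi|=2k+1$, the next bit is $0$ if and only if $|W_{k,s}|$ exceeds the number of earlier $\xi0$-stages.

If $|\xi|=2k$, call a run a *$\xi$-run* if its node extends or equals $\xi0$. Call the key of a run *firm* if the run is a $\xi$-run, or is cancelled, or has its node left of $\xi$. The next bit is $0$ if and only if the following conditions hold.

(T1) The key of every $\xi$-run lies in some $\gamma_k^s(h)$ with $h\le s$.

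(T2) If $\xi$ has previously attached $h$ to $\rho$, then the key of $\rho$ lies in $\gamma^s_k(h)$.

(T3) No $\gamma_k^s(h)$ with $h\le s$ contains two firm keys.

In this case $\xi$ *attaches* each $h\le s$ to the $\xi$-run, if any, whose key lies in $\gamma_k^s(h)$.

Having defined $\delta_s$, cancel the open runs of all nodes to its right. Then let each $\sigma\sqsubseteq\delta_s$ which has taken fewer than $v(|\sigma|,s)$ steps take one step. This completes stage $s$.

*Verification.* Let $\mathcal A$ consist of all sets $L_n$ and $L_\rho$. This is a computable family. Fix computably given, pairwise different indices $x_n$ and $y_\rho$ of these sets.

Let $\delta$ be the true path, so that $\delta\restriction n$ is the leftmost node of length $n$ visited infinitely often. We have $\delta(2k+1)=0$ if and only if $W_k$ is infinite. Hence

$$\delta\not\le_T K. \tag{4}$$

Call a run *finite* if it has a final key, and *infinite* otherwise.

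**Claim 1.** *Let $\rho$ be a run of section $n$.*

(a) *If $\rho$ is finite, its final key is never released, and $L_\rho$ is the only member of $\mathcal A$ containing it. In particular, $L_\rho\ne L_n$.*

(b) *If $\rho$ is infinite, then $L_\rho=L_n$ and the node of $\rho$ is $\delta\restriction n$.*

*Moreover, section $n$ has an infinite run if $n\notin H$, and $L_n$ is finite if $n\in H$.*

**Proof.** A final key is a cancellation marker or the marker of the last step of its node. This gives (a). The node of an infinite run releases all its markers. It is visited infinitely often, and $\delta_s$ is never left of it after the run is opened. This gives (b).

If $n\notin H$, then $\delta\restriction n$ takes infinitely many steps and has only finitely many runs cancelled. If $n\in H$, the nodes of length $n$ take finitely many steps. □

For $\Sigma^0_2$ sets $S\supseteq H$ define the lists

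$$B_S=\{y_\rho:\rho\text{ a run}\}\cup\{x_n:n\in S\}.$$

They are full by Claim 1. Every section has a run, so the indices $y_\rho$ form a dense c.e. list. By Lemma 2.1, each $B_S$ is admissible.

**Claim 2.** *$B_S\le B_{S'}$ if and only if $S\setminus S'$ is finite.*

**Proof.** Sufficiency is clear. Let $f$ reduce $B_S$ to $B_{S'}$. Whenever $n\in S$ and $f(x_n)$ has the form $y_\rho$, the node of $\rho$ is $\delta\restriction n$, by Claim 1. This happens for all $n\in S\setminus S'$. If there were infinitely many such $n$, then $K$ could enumerate infinitely many initial segments of $\delta$, contrary to (4). □

For the next three claims assume that $\gamma_k$ is a numbering of $\mathcal A$, and let $\xi=\delta\restriction 2k$. Attachment and firmness refer to $\xi$.

**Claim 3.** *There are infinitely many $\xi0$-stages.*

**Proof.** Suppose not. Then from some stage on $\delta_s$ neither extends $\xi0$ nor lies left of $\xi$. From then on no new $\xi$-run is opened, and all firm keys are final. So (T3) holds by Claim 1(a), and (T1) holds at all sufficiently large stages.

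Only finitely many attachments are made. Let $h$ be attached to a run $\rho$ of the node $\sigma$. Let $m$ be the key of $\rho$ at the beginning of the last $\xi0$-stage $t$. Then $m\in\gamma_k(h)$, by (T2) or because $h$ was attached at stage $t$.

Either $m=d(\rho)$, or $m=a(\sigma,j)$ where $j$ is the last step of $\sigma$ before stage $t$. Since $\sigma$ takes at most one further step, $m$ is never released. Thus $L_\rho$ is the only member of $\mathcal A$ containing $m$, and $\gamma_k(h)=L_\rho$. So (T2) also holds at all sufficiently large stages. This produces another $\xi0$-stage, a contradiction. □

**Claim 4.** *If $h$ is attached to $\rho$, then $\gamma_k(h)=L_\rho$.*

**Proof.** By (T2), $\gamma_k^s(h)$ contains the key of $\rho$ at all later $\xi0$-stages $s$. If $\rho$ is finite, Claim 1(a) applies.

Let $\rho$ be infinite and in section $n$. Then $\gamma_k(h)$ is in section $n$ too. If it differs from $L_\rho=L_n$, it contains the final key of a finite run $\rho'$ of that section. The node of $\rho'$ extends or equals $\xi0$, or is left of $\xi$, or is right of $\xi0$. In the last case $\rho'$ is eventually cancelled. So its final key is firm at all large $\xi0$-stages. The key of $\rho$ is firm as well, which contradicts (T3). □

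**Claim 5.** *The numbering $\gamma_k$ corresponds to the class of some $B_S$.*

**Proof.** Call a run *exceptional* if it is not a $\xi$-run and is never cancelled. Its node is an initial segment of $\xi$ or is left of $\xi$. Only finitely many such nodes are ever visited, and each has at most one run which is never cancelled. So there are finitely many exceptional runs, and we may use finite information about them.

Define a $K$-computable function $q$ by the first of the following clauses which applies.

1. If $\gamma_k(h)$ contains $d(\rho)$ for some run $\rho$, or the final key of a finite exceptional run $\rho$, let $q(h)=y_\rho$.
2. If $h$ is ever attached to a run $\rho$, let $q(h)=y_\rho$.
3. Let $q(h)=x_n$, where $p(n)\in\gamma_k(h)$.

Then $\gamma_k(h)=W_{q(h)}$. For the first two clauses this follows from Claims 1 and 4. For the third, suppose that $\gamma_k(h)\ne L_n$. Then $\gamma_k(h)=L_\rho$ for a finite run $\rho$. As the first clause fails, $\rho$ is a $\xi$-run. So $h$ is attached to $\rho$ at a large $\xi0$-stage, and the second clause applies.

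Let $S=H\cup\{n:x_n\in\operatorname{range}(q)\}$. Then $q$ reduces $\gamma_k$ to $B_S$. Conversely, $K$ finds a $\gamma_k$-index for each element of $B_S$ as follows.

- For a $\xi$-run, wait until some $h$ is attached to it. This happens by (T1).
- For an exceptional run, use a finite table.
- For any other run $\rho$, search for $h$ with $d(\rho)\in\gamma_k(h)$.
- For $x_n$, wait until $x_n=q(h)$ for some $h$, or until $n$ appears in $H$. In the latter case compute the finite set $L_n$ and search for $h$ with $\gamma_k(h)=L_n$. □

By Claims 2 and 5, the map $S\mapsto B_S$ induces an isomorphism of $\mathcal L^*(H)$ onto $\mathcal R'(\mathcal A)$.

**Claim 6.** *$\mathcal A$ is $\mathrm{TxtFex}_*$-learnable.*

**Proof.** The learner outputs $0$ until a base element $p(n)$ appears. On a sequence of length $s$ with content $E$, let $\Lambda$ be the set of pairs $(\sigma,j\bmod2)$ such that $a(\sigma,j)\in E$ has not been released by stage $s$. Let $E'$ be the set of cancellation markers in $E$. Output an index, depending only on $n$, $\Lambda$ and $E'$, of

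$$L_n\cup E'\cup\{a(\sigma,j):\sigma\text{ takes step }j\ \&\ (\sigma,j\bmod 2)\in\Lambda\}.$$

On a text for a set $L$ of section $n$, the set $E'$ converges, and there are finitely many possibilities for $\Lambda$. So finitely many hypotheses are issued.

If $\sigma$ takes infinitely many steps, all its markers lie in $L_n$, and its pairs do not affect the conjectured set. If $\sigma$ takes finitely many steps, then for each parity $i$ at most one of the markers it uses is never released. Eventually $(\sigma,i)\in\Lambda$ holds if and only if this marker exists and belongs to $L$. Hence almost all hypotheses are correct. □

This completes the proof of Theorem 5.1. □

**Corollary 5.1.** *The finite semilattices $\mathcal R'(\mathcal A)$ of computable $\mathrm{TxtFex}_*$-learnable families are, up to isomorphism, exactly the finite Boolean algebras. In particular, some computable family has exactly two computable numberings up to $\mathbf 0'$-equivalence.*

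**Proof.** One direction is Theorem 3.1. By Friedberg's maximal set theorem [8], relativized to $K$, there is a $\Sigma^0_2$ set $H$ such that $\mathcal L^*(H)$ has two elements. For $H_m=\{\langle i,x\rangle:i\ge m\text{ or }x\in H\}$, the lattice $\mathcal L^*(H_m)$ is the Boolean algebra with $2^m$ elements. Apply Theorem 5.1. □

Together with Theorem 4.1, this establishes the table in the introduction.

Infinite lattices occur as well. The choice $H=\emptyset$ gives the lattice of all $\Sigma^0_2$ sets modulo finite sets. Moreover, call a Boolean algebra $\Sigma^0_n$ if it is the quotient of a computable Boolean algebra by a $\Sigma^0_n$ ideal. Lachlan [13] proved that every $\Sigma^0_3$ Boolean algebra is isomorphic to the lattice of the c.e. supersets of some c.e. set modulo finite sets. Relativizing this to $K$ gives the following.

**Corollary 5.2.** *Every $\Sigma^0_4$ Boolean algebra is isomorphic to $\mathcal R'(\mathcal A)$ for some computable $\mathrm{TxtFex}_*$-learnable family $\mathcal A$.*

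## 6. Conclusion

Stephan's conjecture concerned the families with a single computable numbering up to $\mathbf 0'$-equivalence. We have seen that the connection between learnability and the number of such numberings extends through the whole vacillatory hierarchy. Bounded vacillation enforces Khutoretskii's dichotomy, while unbounded vacillation allows precisely the powers of two as finite values.

Our proof that no other finite values occur depends on Lemma 3.2. It does not cover families which are not limit discrete.

**Open Problem 1.** Is there a computable family with exactly three computable numberings up to $\mathbf 0'$-equivalence? Can such a family be TxtBC-learnable?

Theorem 4.1 also leaves Ershov's second question open for bounded vacillation.

**Open Problem 2.** Can $\mathcal R'(\mathcal A)$ be a nontrivial lattice if $\mathcal A$ is $\mathrm{TxtFex}_b$-learnable for some number $b$?
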